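# Exact finite-time arrival of unknown $C^k$ strict-feedback systems with bounded input: $f_i(0)=0$ can be dropped from exactly the last $k+2$ equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Wang, Chen and Xie drive a strict-feedback system to the origin in finite time, knowing only that its nonlinearities are $C^1$, that its control gains do not vanish, and that its drift terms satisfy $f_i(0)=0$. We determine how much of the last condition is needed for exact arrival at the origin, when the state is measured exactly and the input must be bounded on each run. For $C^k$ nonlinearities, $k\ge1$, the condition can be dropped from the last $k+2$ equations. One switching controller then reaches the origin before any given deadline, with all control directions unknown. If the condition is dropped from any earlier equation, no causal controller works. For $C^1$ systems of order $n\ge4$, dropping it from equation $n-2$ forces infinitely many oscillations in finite time on some plant. The results concern arrival only, because the origin need not be an equilibrium.

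## I. Introduction

### A. Background and motivations

Nussbaum gains [2] give asymptotic convergence when the sign of a control gain is unknown. Finite-time convergence has been obtained by logic-based switching, first for parametric uncertainties [3], [4]. Zheng et al. [1] removed the parametrization. Their Problem 1 asks for bounded signals and for $x(t)\to0$ as $t$ approaches a finite time. Their Remark 1 names $f_i(0)=0$ as prior information that is still required.

The problem remains meaningful without that condition. The origin is then a state to be passed through, as in a rendezvous at nonzero speed. The same task arises when a plant of [1] must be sent to a state other than the origin.

Several lines of work come close. Prescribed-time feedback reaches the origin exactly despite non-vanishing uncertainty in the last equation [5], [6]. Korobov and Pavlichkov [7] prove exact controllability of triangular systems that are not feedback linearizable, with controls that depend on the plant. For unknown or partly uncontrolled systems, [8] and [9] reach a neighborhood of the target under rank or matching conditions. Limits of feedback under nonparametric uncertainty are known for boundedness in discrete time [10] and for certifying plans from finite data [11]. As far as we know, the following question has not been answered.

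*In which equations must $f_i(0)=0$ be known, if one controller is to bring every plant exactly to the origin?*

There are two difficulties.

1) In the last $\theta$ units of time, a bounded input can correct $x_i$ by only $O(\theta^{n-i+1})$. The $i$th equation must therefore be predicted to within $O(\theta^{n-i})$, at states not yet visited. Extrapolating a $C^k$ function achieves this only for $i\ge n-k$.

2) Repeated trials can reduce the miss. But a state with bounded speed can pass a non-equilibrium target only finitely often in finite time, and the miss must be exactly zero.

### B. Contributions

Assume $C^k$ nonlinearities, exact state measurement, and an input that is bounded on each run.

- The condition $f_i(0)=0$ can be dropped for all $i\ge n-k-1$ at once, and for no smaller $i$ (Theorem 1). For the class of [1], these are the last three equations. The lower bound holds even for known control directions and for randomized controllers.
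- Under the hypotheses of [1], the targets to which a single controller can steer all plants form all of $\mathbb R^n$ if $n\le3$, and a two-dimensional plane if $n\ge4$ (Corollary 1).
- The main new device is a *rehearsal with no first trial*. Infinitely many small trials accumulate at the starting instant, and each improves on its two predecessors. Every trial is then exact. For $k=1$, $n\ge4$ and unknown $f_{n-2}(0)$, infinitely many oscillations are unavoidable (Theorem 2).

Several ingredients are borrowed. These are the barrier feedback of Lemma 1 [12]–[14], the time-varying dilation [5], [6], exhaustive switching [15], sets of consistent models [16], and learning from repeated trials [17]. Hiding a perturbation where there are no data is also standard [10], [11]. Another arXiv version of [1] treats a prescribed convergence time under $f_i(0)=0$, so we claim no novelty for the deadline itself. That version also mentions an appendix discussing $f_i(0)\ne0$, which we have not seen.

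### C. Organizations

Section II states the problem and three lemmas. Section III constructs the controller and gives the main results. Section IV contains the examples that prove the lower bounds, and Section V concludes. Lemma 1 is proved in the Appendix.

*Notations.* We write $|\cdot|$ for the maximum norm and its induced norms, and $\|\cdot\|$ for the Euclidean norm. The $i$th unit vector is $\mathbf 1_i$, and $\bar x_i=(x_1,\dots,x_i)$. The map $\mathrm{sat}_U$ clips to $[-U,U]$. Finally,
$$r_i=n-i+1,\qquad D_\theta=\mathrm{diag}(\theta^{r_1},\dots,\theta^{r_n}).$$

## II. Preliminaries and problem formulation

### A. Problem formulation

Fix integers $n\ge2$ and $k\ge1$. The plant is
$$\begin{aligned}\dot x_i&=h_i(\bar x_i)x_{i+1}+f_i(\bar x_i),\quad i<n,\\ \dot x_n&=h_n(x)u+f_n(x).\end{aligned}\tag{1}$$
For $I\subseteq\{1,\dots,n\}$, let $\mathcal P_k(I)$ be the class of plants with $h_i,f_i\in C^k(\mathbb R^i)$, with every $h_i$ nowhere zero, and with $f_i(0)=0$ for $i\notin I$. No bounds or signs are known. The class of [1] is $\mathcal P_1(\emptyset)$.

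A *controller* is a plant-independent rule that assigns $u(t)$ to the record $x|_{[0,t]}$. A *run* is a pair $(x,u)$ on an interval $[0,t_1]$ or $[0,t_1)$ that satisfies (1) and the rule almost everywhere. Here $x$ is locally absolutely continuous, and $u$ is measurable and essentially bounded on compact subintervals. The initial state alone counts as a run, with $t_1=0$.

**Problem 1** *(Finite-time arrival).* Find a controller such that, for every plant in the class and every initial state, each run that avoids the origin is the restriction of a run on a compact interval $[0,T]$ with $x(T)=0$.

Thus runs exist, and each of them, when continued, reaches the origin with bounded state and input.

**Remark 1** *(Admissible controllers).* Uniqueness of runs is not assumed. The lower bounds use only two facts. First, whether a controller permits a pair of signals does not depend on the plant. Second, restrictions and increasing unions of permitted pairs are permitted. The bounds therefore cover dynamic, switching and set-valued controllers, with internal signals counted as part of the run.

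### B. Technical lemmas

**Lemma 1** *(Transfer).* For each $a\in\mathbb R^n$ and $\varepsilon>0$ there is a controller that, for every plant (1) and initial state, has a unique run and stops at a time $t_1\le\varepsilon$ with $|x(t_1)-a|\le\varepsilon$. Its input is bounded on $[0,t_1]$.

*Proof.* See the Appendix. ∎

**Lemma 2.** Let $0<\theta\le1$. On an interval of length at most $\theta$, let $\zeta$ be absolutely continuous with
$$|\dot\zeta_i|\le c|\bar\zeta_{i+1}|+a\theta^{r_i-1},\qquad i=1,\dots,n,$$
where $\zeta_{n+1}=0$. Then $|D_\theta^{-1}\zeta(t)|\le\exp(c)\,(|D_\theta^{-1}\zeta(t')|+a)$ for all $t,t'$ in the interval.

*Proof.* The vector $w=D_\theta^{-1}\zeta$ satisfies $\theta|\dot w|\le c|w|+a$. Apply Gronwall's inequality. ∎

**Lemma 3.** For each $j\ge1$ there is $c_j$ such that every $\rho\in C^j[0,2\theta]$ satisfies
$$\max_{[0,\theta]}|\rho|\le c_j\Big(\max_{[\theta,2\theta]}|\rho|+\theta^j\max_{[0,2\theta]}|\rho^{(j)}|\Big).$$

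*Proof.* Use Lagrange interpolation, with remainder, at $j$ equally spaced nodes in $[\theta,2\theta]$. ∎

## III. Finite-time arrival

### A. Controller design

A *model* is a vector field $G=(G_1,\dots,G_{n-1},0)$ with $G_i=h_i^G(\bar x_i)x_{i+1}+f_i^G(\bar x_i)$. Let $\mathcal M_L$ be the set of models with $C^k$ coefficients whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and with $|h_i^G|\ge1/L$.

The *rest point* $e^G$ is the unique zero of $G$ with first coordinate $0$. Let $F$ be the model formed by the first $n-1$ equations of the plant, and put $e=e^F$.

For $q\in\{0,e\}$, let $A_q$ have diagonal entries $r_i$, superdiagonal entries $h_i(\bar q_i)$, and zeros elsewhere. Put $b_q=h_n(q)\mathbf 1_n$. The pair $(A_q,b_q)$ is controllable.

A *guess* consists of positive integers $N,L$, rational row vectors $K_0,K_e$, a sign $\varsigma$, and an index $m$ with $\max(1,n-k-1)\le m\le n-1$. Put $B=\{|x|\le N\}$ and $d=n-m$, so that $1\le d\le k+1$. The guess is *correct* if the following hold.

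- (a) $|e|\le N-1$, and on $B$ all $h_i,f_i$, $i\le n$, coincide with functions that obey the bounds defining $\mathcal M_L$.
- (b) For $q\in\{0,e\}$, we have $|K_q|\le L$ and $|\exp((A_q+b_qK_q)\tau)|\le L\exp(-\tau/L)$ for $\tau\ge0$.
- (c) Either $e=0$, or $\bar e_m=0$ and $-\varsigma e_{m+1}\ge1/L$.

Every plant with $f_i(0)=0$ for all $i<n-k-1$ has a correct guess. For (a), compose the coefficients with a smooth saturation in each variable. For (b), use pole placement. For (c), let $m$ be the first index below $n$ with $f_m(0)\ne0$. If there is none, then $e=0$.

In the propositions below the guess is correct, and we replace the plant outside $B$ by the functions in (a). Thus $F\in\mathcal M_L$. Constants $C$, and those in $O(\cdot)$, depend only on $n,k,N,L$.

For $G\in\mathcal M_L$ put $R=G-F$ and $a_i=h_i^G-h_i$. For $x,x'\in B$,
$$|R_i(x)-R_i(x')|\le|a_i(\bar x_i)|\,|x_{i+1}-x'_{i+1}|+C|\bar x_i-\bar x'_i|.\tag{2}$$
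If the plant starts from $e$ at time $0$ and $|u|\le U$ with $U\ge1$, Lemma 2 gives
$$|D_t^{-1}(x(t)-e)|\le CU\tag{3}$$
for $t\le1$, as long as $x\in B$. In particular, $x$ stays inside $B$ for $t<1/(CU)$.

***Step 1 (Passes).*** A *pass* occupies an interval $[T-\delta,T]$ with $\delta\le1$. It uses a nonempty set $\mathcal K\subseteq\mathcal M_L$, a gain $K$, a level $U$, and the record since a time $t_0\le T-\delta$. Unless stated otherwise, $t_0=T-\delta$. Let $\theta=T-t$ be the time to go.

The *arc* of a model is the solution of $d\gamma^G/d\theta=-G(\gamma^G)$. In a *pass to a point* $p$ we set $\gamma^G(0)=p$. In a *pass to rest* we set $\gamma^G\equiv e^G$. Write $\gamma=\gamma^F$. Define the misfit of a model and an estimate of the true arc by
$$J_t(G)=\max_{i<n}\ \max_{t_0\le s\le t}\Big|x_i(s)-x_i(t_0)-\int_{t_0}^sG_i(x(s'))\,ds'\Big|,$$
$$\hat\gamma_i(t)=\inf_{G\in\mathcal K}\big\{\gamma_i^G(\theta)+\theta^{-2n-2}J_t(G)\big\}.\tag{4}$$
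The input is
$$u=\begin{cases}0,&\delta/2<\theta\le\delta,\\ \mathrm{sat}_U\big(KD_\theta^{-1}(x-\hat\gamma)\big),&0<\theta\le\delta/2.\end{cases}\tag{5}$$
Call $G\in\mathcal K$ *plausible at* $\theta$ if $|R(x(s))|\le\theta^n$ for all $s\in[t_0,T-\theta]$.

**Proposition 1.** For each $H\ge1$ there are $U=U(H)\ge2$ and $\delta^*(H)>0$ with the following property. Consider a pass with level $U$ and $\delta\le\delta^*(H)$, and let $\eta\in[0,\delta]$. Assume:

1. $F\in\mathcal K$, and $|G-F|\le1/U$ on $B$ for all $G\in\mathcal K$.
2. $K=K_q$ and $|\gamma(0)-q|\le\delta$, where $q\in\{0,e\}$.
3. $x\in B$ and $|u|\le U$ on $[t_0,T-\delta)$, and $|D_\delta^{-1}(x(T-\delta)-\gamma(\delta))|\le H$.
4. For a pass to a point: whenever $\eta<\theta\le\delta/2$ and $G$ is plausible at $\theta$,
$$|R_i(\gamma(\sigma))|\le H\theta^{r_i-1}\qquad(0\le\sigma\le\theta,\ i<n-k).\tag{6}$$

Then $x$ stays in the interior of $B$ during the pass, and
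$$|x_i(T-\theta)-\gamma_i(\theta)|\le CU\max(\theta,\eta)^{r_i}\qquad(0\le\theta\le\delta,\ i\le n).\tag{7}$$
Condition (c) is not needed here.

*Proof.* We fix $U$ below and then take $\delta^*$ small in terms of $H$ and $U$. Both $x$ and $\gamma$ stay within $C(H+U)\delta<1$ of $q$, hence inside $B$. Put
$$w=D_\theta^{-1}(x-\gamma),\qquad \nu=D_\theta^{-1}(\gamma-\hat\gamma).$$

1) *Only plausible models matter.* All arcs are bounded by $C$, and $J_t(F)=0$. So the infimum (4) may be restricted to models with $J_t(G)\le C\theta^{2n+2}$. For these, the integral of $R_i(x(\cdot))$ over any subinterval of $[t_0,t]$ is $O(\theta^{2n+2})$. The integrand is $CU$-Lipschitz. Averaging over intervals of length $\theta^{n+1}$ gives $|R_i(x(s))|\le CU\theta^{n+1}\le\theta^n$.

2) *The estimate is accurate.* Let $\eta<\theta\le\delta/2$, and suppose $|w|\le U$ so far. Let $G$ be plausible, and put $\rho_i(\sigma)=R_i(\gamma(\sigma))$. Assumption 1 gives $|a_i|\le2/U$ on $B$. By (2), for $\sigma\in[\theta,2\theta]$ and $U\delta\le1$,
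$$|\rho_i(\sigma)|\le\theta^n+2\sigma^{r_i-1}+CU\sigma^{r_i}\le C\theta^{r_i-1}.$$
Put $\zeta=\gamma^G-\gamma$.

For a pass to rest, $\rho_i$ and $\zeta$ are constant and $\zeta_1=0$. The equation $G_i(e^G)=0$ gives
$$|\zeta_{i+1}|\le C(|\bar\zeta_i|+|R_i(e)|).\tag{8}$$
By induction, $|\zeta_i|\le C\theta^{r_i}$.

For a pass to a point, the first $k$ derivatives of $\rho_i$ are bounded by $C$. If $n-k\le i<n$, Lemma 3 with $j=n-i$ gives $|\rho_i|\le C\theta^{r_i-1}$ on $[0,\theta]$. If $i<n-k$, we use (6). Since $\zeta(0)=0$, Lemma 2 gives $|\zeta_i(\theta)|\le CH\theta^{r_i}$.

In both cases $\gamma_i-CH\theta^{r_i}\le\hat\gamma_i\le\gamma_i$. Hence $|\nu|\le CH$.

3) *The error stays bounded.* In the time $\tau=\ln(\delta/\theta)$,
$$\Big|\frac{dw}{d\tau}-A_qw-b_qu\Big|\le L+C(H+U)\delta\,(|w|+|u|).$$
For small $\delta$, the right side is at most $L+1$ while $|w|\le U$. The period with $u=0$ lasts until $\tau=\ln2$. After that, $u=K_q(w+\nu)$ as long as there is no saturation.

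By (b) and variation of constants, there is $C_1\ge1$, independent of $U$, with the following property. While $\theta>\eta$, $|w|\le U$ and no saturation has occurred, we have $|w|\le C_1H$. During the feedback period we also have $|\nu|\le C_1H$.

Choose $U=3LC_1H$. As long as $|w|\le2C_1H$, there is no saturation, and so $|w|\le C_1H$. By continuity this bound holds for all $\theta>\eta$. If $\eta>0$, apply Lemma 2 to $x-\gamma$ on the last $\eta$ units of time, with $a=CU$. This proves (7). ∎

The next two steps supply (6). Their propositions assume $e\ne0$.

***Step 2 (The probe).*** Fix a dense sequence $(u_j)$ in the unit ball of $C[0,1]$. The *probe* starts from $e$ at local time $0$ and applies, for a short time,
$$u(t)=u_j(j!\,t),\qquad 1/(j+1)!<t\le1/j!.$$
A model *matches* a piece of trajectory if $R(x(t))=0$ along it.

For $0<|v|\le N$, a *$v$-arc* is an arc of $F$ whose endpoint $p=\gamma(0)$ satisfies
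$$\bar p_m=0,\qquad p_{m+1}-e_{m+1}=v,\qquad |p-e|\le NL|v|.$$
By (c), the arc ending at the origin is a $v$-arc with $v=-e_{m+1}$.

**Proposition 2.** Let $G\in\mathcal M_L$ match the probe, and let $i\le m$. Then $R_i(e)=0$ and $a_i(0)=0$.

Moreover, for each $\Lambda\ge1$ there is $C_\Lambda\ge1$, depending only on $\Lambda,n,k,N,L$, with the following property. Let $\gamma,\gamma',\gamma''$ be $v$-, $v'$- and $v''$-arcs, where the three numbers have the same sign and
$$|v'|\le|v|,\qquad |v|/\Lambda\le|v''|\le|v'|/2.$$
Then, for $0\le\sigma\le1/C_\Lambda$,
$$|R_i(\gamma(\sigma))|\le C_\Lambda\Big(|v|\sigma^{r_i-1}+\max_{0\le s\le C_\Lambda\sigma}\big(|R_i(\gamma'(s))|+|R_i(\gamma''(s))|\big)\Big).\tag{9}$$

*Proof.* Use the coordinates $y=x-e$, and put $\mu=m+1-i=r_i-d$.

1) *The probe fills an open set.* Put $t_j=1/j!$ and $z^j(s)=D_{t_j}^{-1}y(t_js)$ for $0\le s\le1$. By (3), $z^j$ satisfies, with errors $O(t_j)$,
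$$\dot z_l=h_l(\bar e_l)z_{l+1}\ \ (l<n),\qquad \dot z_n=h_n(e)u(t_js)+f_n(e),\qquad z(0)=0.$$
Here $u(t_js)=u_j(s)$ for $s>1/(j+1)$, and every tail of $(u_j)$ is dense. So the cluster points of $z^j(1)$ include all states that this chain reaches at time $1$ with continuous inputs bounded by $1$. By controllability, that set has nonempty interior.

2) *Low-weight terms vanish.* The function $R_i(e+y)$ is affine in $y_{i+1}$. Expand the coefficient of $y_{i+1}$ to degree $k-1$, and the remaining term to degree $k$. This gives
$$R_i(e+y)=Q(\bar y_{i+1})+\alpha(\bar y_i)y_{i+1}+\beta(\bar y_i),$$
where $Q$ is a polynomial of degree at most $k$ with coefficients bounded by $C$, and
$$|\alpha|\le C|\bar y_i|^k,\qquad \beta=o(|\bar y_i|^k),\qquad |\nabla\alpha|+|\nabla\beta|\le C|\bar y_i|^{k-1}.$$
Along the probe, (3) gives $Q(y(t))=o(t^{kr_i})$.

Give $y_l$ the weight $r_l$. If the lowest weight occurring in $Q$ were at most $kr_i$, the part of $Q$ with that weight would vanish at all cluster points of $z^j(1)$. Part 1 excludes this. So every monomial of $Q$ has weight at least $kr_i+1$. In particular, the monomials $1$ and $y_{i+1}$ are absent, which proves the first assertion.

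3) *Shape of a $v$-arc.* Since $F(e)=0$, we have $|y(\sigma)|\le C|v|$ for $\sigma\le1$. Hence $y_{m+1}=v(1+O(\sigma))$. Lemma 2 in dimension $m$ gives $|y_l|\le C|v|\sigma^{m+1-l}$ for $l\le m$. Therefore
$$-dy_l/d\sigma=h_l(0)y_{l+1}+O(|v|\sigma^{m+1-l}).$$
Integrating for $l=m,\dots,1$ yields
$$y_l(\sigma)=\chi_l\,v\,\sigma^{m+1-l}(1+O(\sigma)),\qquad l\le m+1,\tag{10}$$
where $\chi_l$ does not depend on the arc and $1/C\le|\chi_l|\le C$.

4) *Reduction to an axis.* The exponent in (10) is $r_l-d$. On a $v$-arc, each monomial of $Q$ is thus $O(|v|\sigma^{kr_i+1-kd})=O(|v|\sigma^{k\mu+1})$.

Let $\alpha_0,\beta_0$ be the restrictions of $\alpha,\beta$ to the $y_i$-axis. Replacing $\alpha,\beta$ by them costs at most $C|\bar y_i|^{k-1}|\bar y_{i-1}|=O(|v|\sigma^{k\mu+1})$. Also
$$k\mu+1\ge\mu+k\ge\mu+d-1=r_i-1.$$
We obtain
$$R_i(\gamma(\sigma))=\alpha_0(y_i)y_{i+1}+\beta_0(y_i)+O(|v|\sigma^{r_i-1}).\tag{11}$$

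5) *Comparison.* Let $\sigma>0$ be small in terms of $\Lambda$. By (10) and the intermediate value theorem, $\gamma'$ and $\gamma''$ attain the value $y_i(\sigma)$ at parameters at most $2\Lambda\sigma$.

At these three points, (10) shows that the values of $y_{i+1}$ are proportional to $|v|^{1/\mu}$, $|v'|^{1/\mu}$ and $|v''|^{1/\mu}$, up to factors $1+O(\Lambda\sigma)$. Since $|v''|\le|v'|/2$, the first value is an affine combination of the other two with coefficients $O(\Lambda)$. The main term of (11) is affine in $y_{i+1}$. Applying (11) at the three points gives (9). ∎

***Step 3 (The rehearsal).*** A *rehearsal* with level $U\ge2$ occupies local times $[0,\Delta]$. For $j=0,1,2,\dots$ put
$$T_j=U^{-j}\Delta,\qquad \delta_j=T_j-T_{j+1},\qquad v_j=\varsigma\delta_j^{\,d}.$$
On $[T_{j+1},T_j]$ it performs a pass to the point $x(0)+v_j\mathbf 1_{m+1}$, with gain $K_e$, level $U$ and $t_0=0$. All passes use the same $\mathcal K$. Let $\gamma^j$ be the true arc of pass $j$. Passes $j+1$ and $j+2$ come *before* pass $j$.

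**Proposition 3.** There are $U_2\ge2$ and $\Delta^*>0$, depending only on $n,k,N,L$, with the following property. Suppose $F\in\mathcal K$, and every $G\in\mathcal K$ matches the probe and satisfies $|G-F|\le1/U_2$ on $B$. Then every run of a rehearsal with $x(0)=e$, level $U_2$ and $\Delta\le\Delta^*$ stays in the interior of $B$ and satisfies
$$|x_i(T_j-\theta)-\gamma^j_i(\theta)|\le C\theta^{r_i}\qquad(j\ge0,\ 0\le\theta\le\delta_j,\ i\le n).\tag{12}$$

*Proof.* We have $|D_{\delta_j}^{-1}(\gamma^j(0)-e)|=1$. By Lemma 2,
$$|D_{\delta_j}^{-1}(\gamma^j(\sigma)-e)|\le C\qquad(0\le\sigma\le\delta_j).\tag{13}$$
Since $T_{j+1}/\delta_j\le2/U\le1$, estimate (3) gives $|D_{\delta_j}^{-1}(x(T_{j+1})-e)|\le C$. So assumption 3 of Proposition 1 holds for every pass, with a constant $H_2\ge1$ independent of $U$. Fix $U_2=U(H_2)$, and absorb it into $C$ from now on. Assumptions 1 and 2 also hold.

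For $0<\eta\le1$, let $S(\eta)$ be the statement that (7) holds for every pass $j$, with $\eta\delta_j$ in place of $\eta$. The constant in it is the fixed one from Proposition 1. The statement $S(1)$ is true, because assumption 4 is then empty. We show that $S(\eta)$ implies $S(\eta/2)$ when $\Delta$ is below a threshold independent of $\eta$.

Fix $j$, and let $\eta\delta_j/2<\theta\le\delta_j/2$ and $\sigma\le\theta$. Let $G$ be plausible at $\theta$ in pass $j$. Let $i<n-k$, so that $i\le m$. Put $\Lambda=U_2^{2d}$.

Suppose first that $C_\Lambda\theta>\delta_{j+2}$. Then $\delta_j\le C\theta$. From $R_i(e)=0$, $a_i(0)=0$, (2) and (13),
$$|R_i(\gamma^j(\sigma))|\le C\delta_j^{r_i}\le C\Delta\theta^{r_i-1}.$$

Suppose next that $C_\Lambda\theta\le\delta_{j+2}$. Let $j'\in\{j+1,j+2\}$ and $s\le C_\Lambda\theta$. The time $T_{j'}-s$ belongs to the record, so $|R_i(x(T_{j'}-s))|\le\theta^n$. We have $\max(s,\eta\delta_{j'})\le C\theta$. On $\gamma^{j'}$ we have $|a_i|\le C\Delta$, since $a_i(0)=0$. Hence $S(\eta)$ and (2) give
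$$|R_i(\gamma^{j'}(s))|\le\theta^n+C\Delta\theta^{r_i-1}+C\theta^{r_i}\le C\Delta\theta^{r_i-1}.$$
Apply (9) to $\gamma^j,\gamma^{j+1},\gamma^{j+2}$, and use $|v_j|\le\Delta$. Again $|R_i(\gamma^j(\sigma))|\le C\Delta\theta^{r_i-1}$.

In both cases $C$ is independent of $j$ and $\eta$. If $C\Delta\le H_2$, then (6) holds, and Proposition 1 gives $S(\eta/2)$. Letting $\eta\to0$ proves (12). ∎

**Remark 2** *(Origin of the threshold).* Equations $i\ge n-k$ can be extrapolated along the current trajectory. Equations $i\le m$ can be rehearsed, because the target and the rest point share their first $m$ coordinates. These two ranges cover all equations exactly when $m\ge n-k-1$.

### B. Logic-based switching rule

Fix a deadline $T^*>0$, and enumerate the countably many guesses. Attempt $\kappa\ge1$ uses guess number $\kappa$ and has the time budget $2^{-\kappa}T^*$. Its parameters depend only on the guess and the budget. They are chosen in the following order, with each $\Delta_j$ at most one tenth of the budget.

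1. Put $U_1=U(1)$. Take $\Delta_1\le\delta^*(1)$ so small that, by (3), a probe of this length stays inside $B$.
2. Take $U_2$ from Proposition 3, and $\Delta_2\le\min(\Delta^*,1/L)$. This fixes the numbers $\delta_j$ and $v_j$.
3. Put $\Lambda=N/|v_1|$, $H_3=C_2C_\Lambda^{n}$ and $U_3=U(H_3)$. Take $\Delta_3\le\min(\delta^*(H_3),\delta_1/C_\Lambda)$.
4. Take $\varepsilon>0$ with $C_3\varepsilon\le\min(\Delta_1^n,\Delta_3^n,1/U_1,1/U_2,1/U_3)$.

The constants $C_2,C_3\ge1$ depend only on $n,k,N,L$ and are fixed in the proof of Claim 1b.

At the start of each of stages 2–6 below, $\mathcal K$ is reset. It becomes the set of $G\in\mathcal M_L$ that satisfy $G_i(x(s))=\dot x_i(s)$, $i<n$, at all times $s$ so far with $x(s)\in B$. It is then frozen during the stage. To *prepare* a pass of duration $\delta$ means to use Lemma 1 to come within $\varepsilon$ of the point with coordinates $\inf_{G\in\mathcal K}\gamma_i^G(\delta)$.

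> **Algorithm 1.**
>
> *Initialization.* Set $\kappa:=1$.
>
> *Attempt $\kappa$.*
> 1. Choose a finite subset of $\{|x|\le N-\varepsilon\}$ that is $2\varepsilon$-dense in $B$. Use Lemma 1 to come within $\varepsilon$ of each of its points.
> 2. Prepare and perform a pass to rest, with $K_e,U_1,\Delta_1$.
> 3. Apply the probe input for time $\Delta_1$.
> 4. Repeat stage 2.
> 5. Perform a rehearsal, with $U_2,\Delta_2$.
> 6. Prepare and perform a pass to the point $0$, with $K_0,U_3,\Delta_3$.
>
> The tolerances in Lemma 1 are reduced so that all transfers together take at most half of the budget.
>
> *Switching logic.* Stop as soon as $x=0$. Set $\kappa:=\kappa+1$ and begin a new attempt if $\mathcal K$ is empty, if $|x|\ge N$ during a pass, probe or rehearsal, or if stage 6 ends.

**Remark 3** *(Nature of the controller).* Algorithm 1 uses exact measurements, unlimited memory and an infimum over a function class. Its purpose is to decide what is possible, and it is not proposed for implementation.

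### C. Main result and convergence analysis

**Theorem 1.** Problem 1 is solvable for $\mathcal P_k(I)$ if and only if every $i\in I$ satisfies $i\ge n-k-1$. In that case Algorithm 1 solves it after finitely many attempts, with $T\le T^*$.

The proof consists of three claims.

**Claim 1a.** *For any plant and any guess, every partial run of an attempt can be continued until the attempt ends. It ends within its budget, with bounded state and input.*

*Proof.* Lemma 1 covers the transfers. In the other stages the input is bounded, and the stage is abandoned at the boundary of $B$. It remains to prove existence for passes and rehearsals.

Modify the plant outside $B$ so that its vector fields are bounded and globally Lipschitz. Consider the paths on the time interval of the stage that have the given initial segment and a fixed, sufficiently large Lipschitz constant. They form a compact convex set in the uniform norm.

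On this set, and where $\theta>0$, the expressions in (4) are locally Lipschitz in time and in the path, uniformly in $G$. So is their infimum. By dominated convergence, (5) maps paths continuously to inputs in $L^1$. This is also true for the countably many passes of a rehearsal.

Solving (1) from the end of the given segment maps these inputs continuously back into the set. Schauder's theorem gives a fixed point. Stopped at the boundary of $B$, it is a run of the original plant. ∎

**Claim 1b.** *Every run of an attempt with a correct guess reaches the origin.*

*Proof.* The set $\mathcal K$ always contains $F$. After stage 1, every $G\in\mathcal K$ agrees with $F$ on a $3\varepsilon$-dense subset of $B$. Hence $|G-F|\le C\varepsilon$ on $B$.

The true arcs in stages 2, 4 and 6 lie in $B$. By Gronwall's inequality, or by (8), $|\gamma^G(\delta)-\gamma(\delta)|\le C\varepsilon$ for these passes. For large $C_3$, assumptions 1–3 of Proposition 1 therefore hold in these stages. With $\eta=0$, stages 2 and 4 end exactly at $e$. If $e=0$, we are done.

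Otherwise the probe and the rehearsal both start at $e$, and Proposition 3 applies. In stage 6, every $G\in\mathcal K$ matches both of them. By (12) and (2),
$$|R_i(\gamma^j(s))|\le Cs^{r_i-1}\qquad(j=0,1,\ s\le\delta_1).$$
Apply (9) to the arc $\gamma$ ending at the origin and to $\gamma^0,\gamma^1$. For a suitable $C_2$,
$$|R_i(\gamma(\sigma))|\le C_2C_\Lambda^n\sigma^{r_i-1}\qquad(i\le m,\ \sigma\le\Delta_3).$$
This gives (6) with $H=H_3$ and $\eta=0$. By (7), stage 6 ends at $x=0$. ∎

If every $i\in I$ satisfies $i\ge n-k-1$, some guess is correct. The budgets sum to $T^*$, so Claims 1a and 1b prove sufficiency.

**Claim 1c.** *If $m\le n-k-2$, Problem 1 is not solvable for $\mathcal P_k(\{m\})$.*

*Proof.* Apply Proposition 4 in Example 1 to the integrator chain with the constant $1$ added to equation $m$. ∎

Since $\mathcal P_k(\{m\})\subseteq\mathcal P_k(I)$ for $m\in I$, Theorem 1 follows.

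**Corollary 1.** Replace the origin in Problem 1 by a given target $x^*$. The resulting problem is solvable for $\mathcal P_k(\emptyset)$ if and only if $n\le k+2$ or $x_1^*=\dots=x^*_{n-k-1}=0$.

*Proof.* Translate $x^*$ to the origin. For $i<n$, the new value of $f_i(0)$ is $F_i(x^*)$. Under the stated condition it vanishes for all $i\le n-k-2$, so Theorem 1 applies.

Now suppose the condition fails. If $x_j^*\ne0$ for some $2\le j\le n-k-1$, use Example 1 with the translated integrator chain and $m=j-1$. Otherwise $x_1^*\ne0=x_2^*$. Then take $m=1$, and add to the chain a smooth $f_1$ that vanishes at $0$ and equals $1$ near $x_1^*$. For small $\ell_0$, the perturbations in Example 1 vanish at the old origin. In the old coordinates, all the plants therefore lie in $\mathcal P_k(\emptyset)$. ∎

For $C^1$ plants, the infinite oscillation in stage 5 cannot be avoided.

**Theorem 2.** Let $n\ge4$. For every controller that solves Problem 1 for $\mathcal P_1(\{n-2\})$, some plant of this class has a run on which $x_{n-2}$ changes sign infinitely often before the origin is reached.

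The proof is given in Example 2.

## IV. Examples

Fix a smooth $\varphi\ge0$ that is positive exactly on $(1,2)$. Given $0<\ell_0\le1$, put $\ell_l=\ell_04^{-l^2}$. The plants below are indexed by sequences $\omega=(\omega_l)_{l\ge1}$ of zeros and ones. Constants in this section may depend on a fixed run and a fixed input bound, but not on $l$.

**Example 1** *(An equation that can be neither extrapolated nor rehearsed).* Let $d=n-m\ge k+2$ and $z=(x_m,x_{m+1})$. Take a smooth plant whose equations $i\ge m$ read
$$\dot x_i=x_{i+1}+c_i\qquad\text{whenever }\|z\|\le\ell_0,$$
where $x_{n+1}=u$ and $|c_m|\ge2\ell_0$. Define $P_\omega$ by adding to equation $m+1$ the term
$$g_\omega(z)=\sum_{l\ge1}\omega_lE_l\,\varphi(\|z\|/\ell_l),\qquad E_l=\ell_l^{\,d-3/2}.$$
The $l$th term has $C^k$ norm $O(\ell_l^{1/2})$. Thus $g_\omega\in C^k$ and $g_\omega(0)=0$.

Recall that a set is *perfect* if it is closed and has no isolated points. The set of all sequences is perfect in the product topology.

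**Proposition 4.** Fix a controller and an initial state with $z(0)\ne0$. The set of $\omega$ for which $P_\omega$ meets the requirement of Problem 1 from that state contains no nonempty perfect set.

*Proof.* Suppose it contains a nonempty perfect set $\Omega$.

1) *One extension.* Let $\omega\in\Omega$ and $M\ge1$, and take a run of $P_\omega$ on $[0,s]$ that avoids $z=0$. We show that it extends to a run on some $[0,s']$, for some $\omega'\in\Omega$ arbitrarily close to $\omega$, with two properties. The extension still avoids $z=0$. On $[s,s']$, either $\operatorname{ess\,sup}|u|>M$, or $\|z\|$ rises from below $\ell_0/2$ to $\ell_0$.

Continue the run of $P_\omega$ to the first zero $T$ of $z$. Choose $\omega'\in\Omega$ whose first disagreement with $\omega$ is at a large index $l$. Write $\ell=\ell_l$ and $E=E_l$. Let $t_l$ be the first time with $\|z\|=2\ell$. As $l\to\infty$ we have $t_l\to T$. So $t_l>s$ and $\|z\|<\ell_0$ on $[t_l,T]$.

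Up to $t_l$, the run is also a run of $P_{\omega'}$. Continue it as a run $(x',u')$ of that plant, up to the first zero $T'$ of $z'$. If no $s'<T'$ has the required properties, then
$$|u'|\le M\ \text{ a.e.},\qquad \|z'\|<\ell_0\qquad\text{on }[t_l,T'].$$
We show that this is impossible for large $l$.

On both runs $\dot x_m/c_m\ge1/2$, so both end within time $O(\ell)$ of $t_l$. The coordinates $x_m,\dots,x_n$ have bounded speed. Hence $z,z'=O(\ell)$, and no annulus with index below $l$ is met.

Put $\zeta=x'-x$ and $T''=\min(T,T')$. Integrating from the input gives $\zeta_{m+2}=O(\ell^{d-1})$ on $[t_l,T'']$. Therefore
$$\zeta_{m+1}(t)=\int_{t_l}^t\big(g_{\omega'}(z')-g_\omega(z)\big)\,dt'+O(\ell^d).\tag{14}$$
It follows that $\zeta_{m+1}=O(E\ell)$ and $\zeta_m=O(E\ell^2)$.

At time $T''$, one run is at $z=0$. The other has $x_m=O(E\ell^2)$, so it reaches $z=0$ within a further time $O(E\ell^2)$. Consequently
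$$\zeta_{m+1}(T'')=O(E\ell^2).\tag{15}$$

In particular, both runs have crossed the $l$th annulus by time $T''$, at bounded speed. The run whose $l$th entry is $1$ has $\int g\ge cE\ell$ for some $c>0$. The other has $\int g=O(E_{l+1}\ell)=o(E\ell)$. Since $\ell^d=o(E\ell)$, equation (14) gives $|\zeta_{m+1}(T'')|\ge cE\ell/2$. This contradicts (15).

2) *Passage to the limit.* Starting from the initial state, apply part 1 with $M=1,2,\dots$. Each partial run meets only finitely many annuli. At all later steps, keep the corresponding entries and the first $M$ entries unchanged. The sequences then converge to some $\omega^\infty\in\Omega$.

The union of the partial runs is a run of $P_{\omega^\infty}$ that avoids the origin. Along it, either $u$ is essentially unbounded or $z$ has infinite variation. So it is not the restriction of a run on a compact interval, a contradiction. ∎

**Remark 4** *(The obstruction is lack of information).* Each single $P_\omega$ can be steered to the origin with bounded input, by Lemma 1 and Proposition 1 with $\mathcal K=\{F\}$.

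Randomization does not help with the family. Let the $\omega_l$ be independent fair bits, independent of the controller's random seed, and assume that the success event is measurable. A set of sequences with positive measure contains a nonempty perfect set. By Proposition 4 and Fubini's theorem, success has probability zero.

**Example 2** *(Infinitely many oscillations are necessary).* Let $n\ge4$, $\ell_0=1$ and $z=(z_1,z_2)=(x_{n-3},x_{n-2})$. Let $\psi\ge0$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Now let $P_\omega$ be the integrator chain with equation $n-2$ replaced by
$$\dot z_2=x_{n-1}+1+\sum_{l\ge1}\omega_lE_l\,\varphi(|z_2|/\ell_l)\,\psi(z_1/\ell_l^{7/4}),\qquad E_l=\ell_l^{15/8}.$$
The $l$th term has $C^1$ norm $O(\ell_l^{1/8})$ and is supported in
$$Z_l=\{\ell_l\le|z_2|\le2\ell_l,\ |z_1|\le\ell_l^{7/4}\}.$$
Thus $P_\omega\in\mathcal P_1(\{n-2\})$, and $z_2$ is $C^2$ in time on every run.

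*Proof of Theorem 2.* Suppose a controller solves the problem, and that on every run $z_2$ changes sign only finitely often before arrival. Call a time a *crossing* if $z=0$ and $\dot z_2\ne0$. Arrival at the origin is a crossing.

Start with $z(0)\ne0$. Take a run of $P_\omega$ on $[0,s]$ without crossings, and fix $M\ge1$. Continue the run to arrival. Since there are finitely many sign changes, it has a first crossing $T>s$. Put $v=\dot z_2(T)$.

1) *Small boxes are first met just before $T$.* Near $T$ we have $z_1=O(z_2^2)$. So for large $l$ there is a first time $t_l<T$ with $z\in Z_l$. We claim that $t_l\to T$.

Otherwise a subsequence tends, from one side, to some $t^*<T$. At $t^*$ we have $z=0$, and hence $\dot z_2=0$. On that side of $t^*$, the function $z_2$ locally keeps one weak sign. Extended by zero to the other side, $|z_2|$ is nonnegative and has a Lipschitz derivative. Taylor's formula then gives $\dot z_2^2\le C|z_2|$ near $t^*$ on that side. Integrating between $t^*$ and $t_l$,
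$$|z_1(t_l)|=\int|z_2|\,dt\ge c\int|z_2|^{1/2}|\dot z_2|\,dt\ge c'\ell_l^{3/2}.$$
This contradicts $z(t_l)\in Z_l$. So for large $l$ we have $t_l>s$ and $|z_2(t_l)|=2\ell_l$.

2) *Changing one entry destroys the crossing.* Flip $\omega_l$ for a large $l$, and write $\ell=\ell_l$. Up to $t_l$, the run is also a run of the new plant. Continue it as $(x',u')$, and let $T'$ be the first zero of $z_2'$ after $t_l$. If $\operatorname{ess\,sup}|u'|>M$ on $[t_l,T']$, stop shortly before $T'$.

Otherwise, on both runs, $z_2$ moves to zero at the rate $v+O(\ell)$, and $z_1=O(\ell^2)$. In particular, $\psi=1$ in the $l$th term. Use $\xi=z_2$ as the independent variable. On both runs,
$$t-t_l=\frac{\xi-z_2(t_l)}v+O(\ell^2),\qquad x_{n-1}=x_{n-1}(t_l)+x_n(t_l)(t-t_l)+O(\ell^2).$$
The rates $V=\dot z_2$ and $V'=\dot z_2'$ therefore satisfy, at equal $\xi$,
$$V'-V=\pm E_l\,\varphi(|\xi|/\ell)+O(\ell^2+E_{l+1}).$$
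The error term is $o(E_l)$. Integrating $dz_1/d\xi=\xi/V$ on both runs gives
$$|z_1'(T')-z_1(T)|\ge cE_l\ell^2>0.$$
So $z_2'$ changes sign at $T'$, and $T'$ is not a crossing. Stop shortly after $T'$.

3) *Passage to the limit.* In either case we have extended the run without a crossing, and gained either an input larger than $M$ or a new sign change. Repeat with $M=1,2,\dots$ and increasing indices $l$.

No partial run meets a box that is changed later. The union is therefore a run of the limiting plant, and it avoids the origin. It has either an essentially unbounded input or infinitely many sign changes of $z_2$. Both contradict our assumptions. ∎

## V. Conclusions

For unknown $C^k$ strict-feedback systems with exactly measured state, arrival at the origin with bounded input requires $f_i(0)=0$ in the first $n-k-2$ equations and in no others. The assumption in [1] can thus be removed from the last three equations only. For $n\ge4$, removing it from equation $n-2$ already forces infinitely many oscillations on some plant. Whether such oscillations are also necessary at the threshold for $k\ge2$ remains open.

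## Appendix: Proof of Lemma 1

Put $\varepsilon'=\varepsilon/n$ and
$$\mathcal N(\xi)=\frac{\xi}{1-\xi^2}\sin\frac1{1-\xi^2},\qquad|\xi|<1.$$
This function is unbounded above and below near each endpoint.

The controller performs phases $i=1,\dots,n$ in order. In phase $i$, measure time from the start of the phase and define
$$\pi(t)=\frac1{\varepsilon'}\max_{s\le t}\max\{s,\ |\bar x_{i-1}(s)-\bar x_{i-1}(0)|\},$$
where the second entry is absent for $i=1$. Set
$$\xi_i=\frac{x_i-x_i(0)-\pi\,(a_i-x_i(0))}{\varepsilon'},\qquad \xi_{l+1}=x_{l+1}-x_{l+1}(0)-\mathcal N(\xi_l)\quad(i\le l<n).$$
Apply $u=\mathcal N(\xi_n)$, and end the phase when $\pi=1$.

Initially all $\xi_l$ vanish. The closed-loop right side is a locally Lipschitz causal functional. So there is a unique maximal solution with $\pi<1$ and all $|\xi_l|<1$, on an interval $[0,t')$ with $t'\le\varepsilon'$. On this interval $\bar x_i$ is bounded. Hence $\dot{\bar x}_{i-1}$ is bounded and $\pi$ is Lipschitz.

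We argue by induction on $l=i,\dots,n$. Suppose $\bar x_l$ is bounded and, if $l>i$, so is $\frac d{dt}\mathcal N(\xi_{l-1})$. Then
$$c\,\dot\xi_l=h_l(\bar x_l)\mathcal N(\xi_l)+\text{a bounded term},\qquad c\in\{\varepsilon',1\}.$$
Along the solution, $h_l$ has constant sign and is bounded away from zero. So there are levels $-1<\xi^-<0<\xi^+<1$ such that $\dot\xi_l>0$ near $\xi^-$ and $\dot\xi_l<0$ near $\xi^+$. Thus $\xi_l$ stays in $[\xi^-,\xi^+]$. It follows that $x_{l+1}$ (or $u$ when $l=n$), $\dot\xi_l$ and $\frac d{dt}\mathcal N(\xi_l)$ are bounded. This completes the induction.

The solution therefore extends to $t'$ with all $|\xi_l|<1$, and maximality forces $\pi(t')=1$. Then $|x_i(t')-a_i|<\varepsilon'$, while $\bar x_{i-1}$ has moved by at most $\varepsilon'$. After $n$ phases, the elapsed time and each coordinate error are at most $\varepsilon$. ∎

## References

[1] S. Zheng, S. Wang, X. Chen and Y. Xie, "Logic-based switching finite-time stabilization with applications in mechatronic systems," arXiv:2001.11200.

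[2] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[3] J. Wu, W. Chen and J. Li, "Global finite-time adaptive stabilization for nonlinear systems with multiple unknown control directions," *Automatica*, vol. 69, 2016.

[4] J. Fu, R. Ma and T. Chai, "Adaptive finite-time stabilization of a class of uncertain nonlinear systems via logic-based switchings," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] Y. Song, Y. Wang, J. Holloway and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[6] Y. Chitour and R. Ushirobira, "Stabilization for a perturbed chain of integrators in prescribed time," arXiv:1908.06782.

[7] V. I. Korobov and S. S. Pavlichkov, "The continuous dependence of the solution of the controllability problem on the initial and the terminal states for the triangular nonlinearizable systems," *Mat. Fiz. Anal. Geom.*, vol. 8, 2001.

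[8] Y. Meng, T. Shafa, J. Wei and M. Ornik, "Online learning and control synthesis for reachable paths of unknown nonlinear systems," arXiv:2403.03413.

[9] R. Padmanabhan and M. Ornik, "Finite-time reachability for constrained, partially uncontrolled nonlinear systems," arXiv:2604.08327.

[10] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[11] Y. Huang et al., "Certifying plans under model mismatch: A trilemma for reachability from scarce data," arXiv:2608.02453.

[12] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[13] J.-X. Zhang and G.-H. Yang, "Low-complexity tracking control of strict-feedback systems with unknown control directions," *IEEE Trans. Autom. Control*, vol. 64, 2019.

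[14] T. Berger, A. Ilchmann and E. P. Ryan, "Funnel control of nonlinear systems," arXiv:2007.10123.

[15] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[16] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[17] S. Arimoto, S. Kawamura and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Syst.*, vol. 1, 1984.
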